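\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Meas}{\mathcal{M}}
\newcommand{\CE}{\mathcal{CE}(\rho_0,\rho_1)}
\newcommand{\CEHF}{\mathcal{CE}_{H,F}(\rho_0,\rho_1)}

\title{A short existence proof for constrained\\ unbalanced optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic unbalanced optimal transport joins two positive measures by a path of
least Wasserstein-Fisher-Rao (WFR) energy. Nishino, Bauer, Needham and Charon
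added time-dependent affine inequality constraints on the density, momentum and
source, and used Fenchel-Rockafellar duality to show that every feasible problem
of this kind has a minimizer. We prove their theorem, under the same hypotheses,
in less than a page. A test function depending only on time gives both
compactness and disintegration, and the Cauchy-Schwarz inequality bounds the
energy of the limit. The proof uses no convex duality, no general lower
semicontinuity theorem and no continuity of paths in time. It also gives
existence under convex constraints, such as congestion bounds.
\end{abstract}

\section{Introduction}

Unbalanced optimal transport (UOT) measures the cost of turning one positive
measure into another when mass may be created and destroyed as well as
moved~\cite{CPSV18,KMV16,LMS18}. In its dynamic form, one looks for a density
$\rho$, a momentum $\omega$ and a source $\zeta$ which minimize
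\[
  \int_0^1\!\!\int_\Omega \frac{|\omega|^2+\delta^2\zeta^2}{2\rho}\,dx\,dt
  \qquad\text{subject to}\qquad
  \partial_t\rho+\nabla\cdot\omega=\zeta,
\]
with $\rho$ prescribed at $t=0$ and $t=1$. To model obstacles, known population
sizes or limits on growth, Nishino, Bauer, Needham and Charon~\cite{NBNC25} also
require that
\[
  \int_\Omega \big(H_i^\rho\,\rho+H_i^\omega\cdot\omega+H_i^\zeta\,\zeta\big)\,dx
  \le F_i(t)
  \qquad\text{for a.e.\ $t$ and } i=1,\dots,d .
\]
Their main theorem~\cite[Theorem~3.5]{NBNC25} states that, for continuous $H$
and $F$, this problem has a minimizer among measures as soon as it has a
competitor of finite energy.

\subsection{Main contributions}

\noindent{\bf A short proof of existence.}
We reprove this result in full as Theorem~\ref{thm:main}. We show that a
minimizing sequence has a weak-$*$ limit point on $[0,1]\times\Omega$, and we
express each property needed of the limit through integrals of continuous
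functions. Beyond basic measure theory, we use only the three textbook theorems
stated in Section~\ref{sec:tools}.

\medskip
\noindent{\bf Convex constraints.}
The number of constraints plays no role in the argument. As a result, it also
covers convex constraints (Corollary~\ref{cor:convex}), an extension left open
in~\cite[Section~6]{NBNC25}.

\subsection{Relationship to existing literature}

The only earlier proof of Theorem~\ref{thm:main} that we know of is the one
in~\cite{NBNC25}. It follows the duality proofs given in~\cite{CPSV18} without
constraints and in~\cite{BCNN25} for equality constraints on the density. One
sets up an auxiliary problem over $C^1$ potentials and multipliers, checks the
qualification condition of the Fenchel-Rockafellar theorem, and computes two
convex conjugates. Identifying one of them with the WFR energy takes a further
duality theorem for convex integral functionals, and disintegration in time is a
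separate proposition. Our proof omits all of the duality steps, and obtains the
disintegration from the estimate that gives compactness.

The direct method has often been applied to related problems, for instance
in~\cite{DNS09,KMV16,BF20}. These works treat the density as a continuous curve
of measures, which calls for continuous representatives or equicontinuity
estimates, and for limits at each fixed time. None of this is needed here,
because the endpoints are part of the weak continuity equation and the
constraints hold only for almost every time.

The individual devices that we use are known. The inequality
$m\le a+b\sqrt m$ for the mass appears, for continuous curves,
in~\cite[Lemma~2.2]{KMV16}. Test functions of time alone are used to
disintegrate $\rho$ in~\cite[Proposition~2.2]{BF20}
and~\cite[Proposition~2.4]{BCNN25}, and they are the multipliers of the
constraints in~\cite{NBNC25}. Step~2 below is the standard argument for the
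lower semicontinuity of $L^2$ norms with respect to varying measures;
see~\cite{Hut86} and~\cite[Theorem~5.4.4]{AGS08} for this principle, and the
appendix of~\cite{KMV16} for a version used in UOT. Our contribution is to
observe that these few steps prove the whole constrained theorem.

\subsection{Outline of the paper}

Section~\ref{sec:background} recalls the model and the classical tools.
Section~\ref{sec:existence} proves the theorem and its corollary, and
Section~\ref{sec:conclusion} discusses the scope of the method.

\section{Background: Constrained Unbalanced Optimal Transport}
\label{sec:background}

Fix $\delta>0$ and a compact set $\Omega\subset\R^n$, and put
$Q=[0,1]\times\Omega$. (The boundary of $\Omega$ is assumed to be $C^1$
in~\cite{NBNC25}; we will not use this.) We write $\Meas$ for finite signed
Borel measures, $\Meas^+$ for nonnegative ones, and $C^+$ for the set of
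nonnegative continuous functions on $[0,1]$. Functions of $t$ are also regarded
as functions on $Q$.

\subsection{The constrained model}

The definitions below are those of~\cite{NBNC25}. The unknown is a triple
$\mu=(\rho,\omega,\zeta)\in\Meas^+(Q)\times\Meas(Q)^n\times\Meas(Q)$, which we
view as one $\R^{n+2}$-valued measure.

\begin{definition}[Continuity equation]
Given $\rho_0,\rho_1\in\Meas^+(\Omega)$, the set $\CE$ of solutions of the
\define{continuity equation} consists of the triples such that, for all
$\phi\in C^1(Q)$,
\begin{equation}\label{eq:CE}
  \int_Q\partial_t\phi\,d\rho+\int_Q\nabla\phi\cdot d\omega+\int_Q\phi\,d\zeta
  =\int_\Omega\phi(1,\cdot)\,d\rho_1-\int_\Omega\phi(0,\cdot)\,d\rho_0 .
\end{equation}
\end{definition}

\begin{definition}[WFR energy]
The \define{WFR energy} of a triple $\mu$ is
\[
  J(\mu)=\int_Q f_\delta\Big(\frac{d\mu}{d\lambda}\Big)\,d\lambda,
  \qquad
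  f_\delta(r,w,z)=
  \begin{cases}
    \dfrac{|w|^2+\delta^2z^2}{2r}, & r>0,\\[4pt]
    0, & (r,w,z)=(0,0,0),\\
    +\infty, & \text{otherwise},
  \end{cases}
\]
where $\lambda\in\Meas^+(Q)$ satisfies $\mu\ll\lambda$. Since $f_\delta$ is
$1$-homogeneous, every such $\lambda$ gives the same value.
\end{definition}

A measure $\sigma$ on $Q$ \define{disintegrates in time}, written
$\sigma=dt\otimes\sigma_t$, if there is a Borel family of measures $\sigma_t$ on
$\Omega$, with $\int_0^1|\sigma_t|(\Omega)\,dt<\infty$, such that
$\int_Qh\,d\sigma=\int_0^1\int_\Omega h(t,\cdot)\,d\sigma_t\,dt$ for every
bounded Borel function $h$.

\begin{definition}[Constrained problem]
Let $H_i=(H_i^\rho,H_i^\omega,H_i^\zeta):Q\to\R^{n+2}$ and $F_i:[0,1]\to\R$ for
$i=1,\dots,d$. The set $\CEHF$ of \define{constrained paths} consists of those
$\mu\in\CE$ which disintegrate in time, $\mu=dt\otimes\mu_t$, and satisfy, for
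each $i$,
\begin{equation}\label{eq:constraint}
  \int_\Omega H_i(t,\cdot)\cdot d\mu_t\le F_i(t)
  \qquad\text{for a.e.\ }t\in[0,1].
\end{equation}
The \define{constrained WFR problem} is
\begin{equation}\label{eq:problem}
  \inf\big\{J(\mu)\ \big|\ \mu\in\CEHF\big\}.
\end{equation}
It is \define{feasible} if this infimum is finite.
\end{definition}

\subsection{Three classical theorems}\label{sec:tools}

\begin{description}
\item[Banach-Alaoglu {\normalfont\cite[Theorem~1.59]{AFP00}}.]
A sequence of $\R^N$-valued measures on $Q$ with bounded total variation has a
subsequence which converges weakly-$*$, that is, against every continuous
function.

\item[Riesz representation.]
A linear functional $\ell$ on a subspace of a real Hilbert space, with
$|\ell(\xi)|\le L\|\xi\|$, has the form $\ell(\xi)=\langle\xi,u\rangle$ for some
vector $u$ of the Hilbert space with $\|u\|\le L$.

\item[Disintegration {\normalfont\cite[Theorem~2.28]{AFP00}}.]
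If the marginal of $\rho\in\Meas^+(Q)$ on $[0,1]$ is absolutely continuous with
respect to $dt$, then $\rho=dt\otimes\rho_t$ with $\rho_t\in\Meas^+(\Omega)$.
\end{description}
We also use that a measure on $[0,1]$ or $Q$ is determined by its integrals of
continuous functions, and that it is nonnegative if it has nonnegative integral
against every nonnegative continuous function.

\section{Optimal Paths for the Constrained Model}\label{sec:existence}

\subsection{Rewriting the energy and the constraints}

We start by restating two of the definitions. First, $J(\mu)$ is finite if and
only if $(\omega,\delta\zeta)=u\rho$ for some $u\in L^2(\rho;\R^{n+1})$, and then
\begin{equation}\label{eq:energy}
  J(\mu)=\tfrac12\|u\|_{L^2(\rho)}^2 .
\end{equation}
Indeed, write $d\mu/d\lambda=(r,w,z)$. If $J(\mu)<\infty$, then $(w,z)=0$ holds
$\lambda$-a.e.\ on $\{r=0\}$, so $\omega,\zeta\ll\rho$. Whenever
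$\omega,\zeta\ll\rho$, the choice $\lambda=\rho$ gives~\eqref{eq:energy}.

Second, if $H_i$ and $F_i$ are continuous and $\mu$ disintegrates in time, then
\eqref{eq:constraint} is equivalent to
\begin{equation}\label{eq:tested}
  \int_Q\psi\,H_i\cdot d\mu\le\int_0^1\psi\,F_i\,dt
  \qquad\text{for all }\psi\in C^+ .
\end{equation}
Indeed, both conditions say that the integrable function
$F_i(t)-\int_\Omega H_i(t,\cdot)\cdot d\mu_t$ is the density of a nonnegative
measure on $[0,1]$.

\subsection{Existence of minimizers}

\begin{theorem}[{\cite[Theorem~3.5]{NBNC25}}]\label{thm:main}
Suppose that $\rho_0,\rho_1\in\Meas^+(\Omega)$ and that $H_i$ and $F_i$ are
continuous for $i=1,\dots,d$. If problem~\eqref{eq:problem} is feasible, then
its infimum is attained.
\end{theorem}

\begin{proof}
Write the infimum as $L^2/2$ with $L\ge0$, and let
$\mu^k=(\rho^k,\omega^k,\zeta^k)\in\CEHF$ be a minimizing sequence with finite
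energies. By~\eqref{eq:energy}, we have
$\nu^k:=(\omega^k,\delta\zeta^k)=u^k\rho^k$, where
$L_k:=\|u^k\|_{L^2(\rho^k)}\to L$.

\medskip
\noindent\emph{Step 1: a limit exists.}
Put $m_k=\rho^k(Q)$. The Cauchy-Schwarz inequality gives
$|\nu^k|(Q)\le L_k\sqrt{m_k}$. Given $\psi\in C^+$, apply~\eqref{eq:CE} to
$\phi(t)=\int_t^1\psi(s)\,ds$. Since $\phi(1)=0$ and
$0\le\phi\le\phi(0)=\int_0^1\psi\,dt$, we get
\begin{equation}\label{eq:mass}
  \int_Q\psi\,d\rho^k
  =\phi(0)\,\rho_0(\Omega)+\int_Q\phi\,d\zeta^k
  \le\Big(\rho_0(\Omega)+\frac{L_k}{\delta}\sqrt{m_k}\Big)\int_0^1\psi\,dt .
\end{equation}
For $\psi=1$ this reads $m_k\le\rho_0(\Omega)+\delta^{-1}L_k\sqrt{m_k}$. Hence
$m_k$ is bounded, and so is $|\nu^k|(Q)$. By the Banach-Alaoglu theorem, we may
assume that $\mu^k$ converges weakly-$*$ to some $\mu=(\rho,\omega,\zeta)$, with
$\rho\ge0$. Each $\mu^k$ satisfies \eqref{eq:CE} and~\eqref{eq:tested}, whose
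integrands are continuous, so $\mu$ satisfies them too.

\medskip
\noindent\emph{Step 2: the limit has energy at most $L^2/2$.}
Put $\nu=(\omega,\delta\zeta)$. For every $\xi\in C(Q;\R^{n+1})$, the
Cauchy-Schwarz inequality and the continuity of $|\xi|^2$ give
\[
  \Big|\int_Q\xi\cdot d\nu\Big|
  =\lim_{k}\Big|\int_Q\xi\cdot u^k\,d\rho^k\Big|
  \le\lim_{k}L_k\,\|\xi\|_{L^2(\rho^k)}
  =L\,\|\xi\|_{L^2(\rho)} .
\]
Thus $\xi\mapsto\int_Q\xi\cdot d\nu$ is a well-defined linear functional of norm
at most $L$ on a subspace of $L^2(\rho;\R^{n+1})$. By the Riesz theorem, there
is $u$ with $\|u\|_{L^2(\rho)}\le L$ and
$\int_Q\xi\cdot d\nu=\int_Q\xi\cdot u\,d\rho$ for all continuous $\xi$.
Therefore $\nu=u\rho$, and $J(\mu)\le L^2/2$ by~\eqref{eq:energy}.

\medskip
\noindent\emph{Step 3: the limit is a constrained path.}
The factor in parentheses in~\eqref{eq:mass} is bounded by a constant $K$
independent of $k$, so $\int_Q\psi\,d\rho\le K\int_0^1\psi\,dt$ for all
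$\psi\in C^+$. The time marginal of $\rho$ is thus at most $K\,dt$, and the
disintegration theorem gives $\rho=dt\otimes\rho_t$. Since $u\in L^1(\rho)$, we
also have $\nu=dt\otimes\big(u(t,\cdot)\rho_t\big)$. Hence $\mu$ disintegrates
in time, and \eqref{eq:tested} gives~\eqref{eq:constraint}. So $\mu\in\CEHF$,
and by Step~2 it is a minimizer.
\end{proof}

\begin{remark}\label{rem:countable}
The constraints enter only through~\eqref{eq:tested}, one index $i$ at a time.
The theorem and its proof therefore hold unchanged for countably many
constraints.
\end{remark}

\subsection{Convex constraints}

A convex constraint is a countable family of affine ones, which gives the
following extension.

\begin{corollary}\label{cor:convex}
In the setting of Theorem~\ref{thm:main}, let
$G:\Meas(\Omega)^{n+2}\to\R\cup\{+\infty\}$ be convex and weakly-$*$ lower
semicontinuous, and let $B:[0,1]\to\R$ be continuous. Add to
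problem~\eqref{eq:problem} the constraint $G(\mu_t)\le B(t)$ for a.e.\ $t$. If
the resulting problem is feasible, then its infimum is attained.
\end{corollary}

\begin{proof}
On a Hausdorff locally convex space, a convex lower semicontinuous function with
values in $\R\cup\{+\infty\}$ is the supremum of its continuous affine
minorants~\cite[Chapter~I, Proposition~3.1]{ET99}. Hence
\[
  G(\sigma)=\sup_{(h,c)\in S}\Big(\int_\Omega h\cdot d\sigma-c\Big)
  \qquad\text{for some set } S\subset C(\Omega;\R^{n+2})\times\R .
\]
As a subset of a separable normed space, $S$ contains a dense sequence
$(h_j,c_j)$, and restricting to this sequence does not change the supremum. A
countable union of null sets is null, so the new constraint is equivalent to the
family of constraints $\int_\Omega h_j\cdot d\mu_t\le B(t)+c_j$ for a.e.\ $t$.
Now apply Remark~\ref{rem:countable}.
\end{proof}

For example, the congestion bound $\rho_t\le\kappa\,dx$ corresponds to $B=0$,
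with $G$ equal to $0$ on the weakly-$*$ closed convex set of triples whose first
component lies between $0$ and $\kappa\,dx$, and to $+\infty$ elsewhere.

\section{Conclusions and Limitations}\label{sec:conclusion}

Existence of optimal constrained paths follows from the
estimate~\eqref{eq:mass} and the Cauchy-Schwarz inequality, applied to measures
on $[0,1]\times\Omega$. As in~\cite{NBNC25}, feasibility is a hypothesis, and we
add nothing to the sufficient conditions given there. The duality proof also
identifies the minimal energy with the value of a problem over potentials and
multipliers. That identity is not part of Theorem~\ref{thm:main}, and our
argument does not give it. Finally, Corollary~\ref{cor:convex} concerns the
continuous model only; we have not studied its discrete counterpart.

\end{document}
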